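# Renewable quantile regression for nonstationary and adaptive data streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streaming estimators for quantile regression are known to match the pooled estimator when the data are independent, the design is stable and the error density is smooth. We show that none of these is needed. We assume that the linear quantile model holds given the past, that the data have a polynomial numerical range, and that the error laws have no gap at the quantile, in the sense of a doubling condition. The covariates may be trending, heavy-tailed or chosen adaptively, and the error scale may vary arbitrarily. For $N$ observations and $p$ covariates, a one-pass algorithm storing $\mathrm{poly}(p,\log N,1/\epsilon)$ numbers then reproduces the pooled check loss to within $\epsilon$ times its own noise and drift. For fixed $p$, its minimizer is first-order equivalent to the pooled estimator under the usual local convergence condition on the pooled loss, whether the limit is normal or not. An oracle property for variable selection follows. Without the no-gap condition, storage of order $\sqrt N$ is sufficient up to logarithmic factors, and it is necessary already for $p=2$.

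**Keywords:** Quantile regression; Streaming data; Adaptive design; Variable selection; Storage lower bound

## 1. Introduction

When data arrive in a stream and cannot be kept, one wants a small summary that gives the same statistical answers as the pooled data. For least squares this is easy. The sums $\sum x_tx_t^\top$ and $\sum x_ty_t$ determine the pooled estimator, so every theorem about it holds for streams, however the covariates were generated. Online updating [21] and renewable estimation [15] carry this idea to smooth estimating equations through a quadratic approximation of the past.

Quantile regression (QR) has no such sums. We consider the model
$$y_t=x_t^\top\beta_0+e_t,\qquad t=1,\dots,N, \tag{1.1}$$
where $x_t\in\mathbb R^p$, and $e_t$ has $\tau$-th quantile zero given $x_t$ and the past. The pooled estimator $\hat\beta_t$ of [13] minimizes
$$L_t(\beta)=\sum_{i\le t}\rho_\tau(y_i-x_i^\top\beta),\qquad \rho_\tau(r)=r\{\tau-I(r<0)\}. \tag{1.2}$$

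Chen et al. [3] and Wang et al. [23] gave streaming QR estimators under restrictions on the batches. Jiang and Yu [11] combined renewable estimation with convolution smoothing [7]. Their aim was to match the pooled estimator with no further conditions, and they removed the restriction on the number of batches. Their theory still assumes independent and identically distributed (i.i.d.) data, bounded covariates, a differentiable density and diverging batch sizes. More recent work gives error rates [22] and Gaussian approximations [24] for subgradient methods on i.i.d. data. Weng et al. [25] treat sparse models with independent, uniformly well-conditioned batches.

The theory of the pooled estimator reaches much further. It covers every fixed design with vanishing leverage [18], unit-root autoregressions [14], and densities that vanish or diverge at the quantile [12]. In these settings early observations need not resemble later ones, and the loss need not be locally quadratic. This leaves open the question behind [11]: can a small summary inherit the theory of pooled QR, as it does for least squares?

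We make the following contributions. All upper bounds assume model (1.1) and a polynomial range for the data.

(1) We construct a renewable convex objective whose error is an $\epsilon$-fraction of the noise and drift of $L_t$, uniformly in $t$ and $\beta$. Under a no-gap condition on the errors, it needs $\mathrm{poly}(p,\log N,1/\epsilon)$ storage (Theorem 2.1). No distributional, eigenvalue, mixing or batch size condition is placed on the covariates. They may even depend on the current estimates.

(2) For fixed $p$, every limit theorem for $\hat\beta_N$ that comes from convergence of the localized loss (condition C3) transfers to the renewable estimator (Theorem 2.3). The same summary gives an oracle property for variable selection, with the tuning parameter chosen after the data are gone (Theorem 3.1).

(3) We determine the cost of dropping the no-gap condition. Storage $\sqrt N$ then suffices up to logarithmic factors (Theorem 2.2), and order $\sqrt N$ bits are necessary (Theorem 4.1).

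**Table 1.** Conditions and storage for streaming QR. The last two rows assume a polynomial range and fix $\epsilon$.

| Reference | Covariates | Errors | Storage |
|---|---|---|---|
| [3] | i.i.d. | Lipschitz density | $O(p^2)$ after an initial batch |
| [11] | i.i.d., bounded | differentiable density | $O(p^2)$ |
| [24] | i.i.d., four moments | Lipschitz density | $O(p)$ |
| [25] | independent, sub-Gaussian, well-conditioned | Lipschitz density | $O(p^2)$ |
| Theorem 2.1 | arbitrary, adaptive | no gap | $\mathrm{poly}(p,\log N)$ |
| Theorems 2.2, 4.1 | arbitrary, adaptive | no atom at the quantile | $\sqrt N$ up to logarithms (fixed $p$) |

Several ingredients have precedents. Portnoy and Koenker [19] merge observations whose residual signs are known, and [20] combines subsampling with control variates. Our preliminary estimator is an online Newton step [9], analyzed as a confidence ellipsoid as in [27]. Our sampling rule draws on online row sampling [4, 26] and on multiscale weights [10].

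Existing samples for absolute loss [2, 10, 26] have errors proportional to the whole loss or to $\sum_i|x_i^\top(\beta-\beta')|$. At the statistical scale such bounds exceed the noise by a factor of order $\sqrt N$ or more, so they do not give first-order equivalence. For a single quantile of a randomly ordered stream, small summaries with the required accuracy are known [16], following the exact method of [17].

Section 2 develops the estimator, Section 3 treats variable selection, and Section 4 gives the lower bound. Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Renewable parameter estimation

We write $\|u\|_A^2=u^\top Au$ and $r_+=\max(r,0)$. Fix $R\ge\max(N,p,2)$ with $\|\beta_0\|\le R$, and define the range event
$$\mathcal R=\Big\{\max_{t\le N}\|x_t\|\le R,\ \ \min_{t\le N}|e_t|\ge 1/R\Big\}.$$
Storage will depend on $R$ only through
$$\Gamma=30\,p\log R,\qquad B=12\,\Gamma .$$
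By a polynomial range we mean that $P(\mathcal R)\to1$ for some $R=N^{O(1)}$. Observations are processed one at a time, so their grouping into batches is irrelevant. Those with $x_t=0$ are skipped.

### 2.1. Standard quantile regression

For either sign $s\in\{-1,1\}$,
$$\rho_\tau(r)=\{\tau-I(s=-1)\}\,r+(-sr)_+ . \tag{2.1}$$
Taking $s=\mathrm{sgn}(e_i)$ gives Knight's identity [12]:
$$L_t(\beta_0+u)-L_t(\beta_0)=U_t^\top u+D_t(u), \tag{2.2}$$
where, with $\eta_i=I(e_i\le0)-\tau$,
$$U_t=\sum_{i\le t}\eta_ix_i,\qquad D_t(u)=\sum_{i\le t}d_i(u),\qquad d_i(u)=\{\mathrm{sgn}(e_i)\,x_i^\top u-|e_i|\}_+ .$$
The drift $D_t$ is nonnegative and convex. The noise $U_t^\top u$ is a martingale of size $\|u\|_{V_t}$, where
$$V_t=R^{-2}I+\sum_{i\le t}x_ix_i^\top .$$

We call convex functions $\widetilde L_1,\dots,\widetilde L_N$ **$\epsilon$-faithful** if
$$\Big|\{\widetilde L_t(\beta_0+u)-\widetilde L_t(\beta_0)\}-\{L_t(\beta_0+u)-L_t(\beta_0)\}\Big|\le\epsilon\,\{\|u\|_{V_t}+D_t(u)\} \tag{2.3}$$
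for all $t\le N$ and all $u$ with $\|\beta_0+u\|\le R$. The difficulty is that (2.3) is centered at the unknown $\beta_0$ and must hold at every scale.

### 2.2. Quantile regression for streaming data sets

We guess the sign $s_t$ of $e_t$, accumulate the linear part of (2.1) exactly, and keep a random sample of the hinges
$$\varphi_t(\beta)=\{s_t(x_t^\top\beta-y_t)\}_+ .$$

*Guessing the sign.* Start from $c_0=0$ and $A_0=R^{-2}I$. Put
$$a_t=\|x_t\|_{V_t^{-1}},\qquad h_t=\|x_t\|_{A_{t-1}^{-1}},\qquad r_t=y_t-x_t^\top c_{t-1}.$$
Let $s_t=1$ if $r_t>0$ and $s_t=-1$ otherwise. With $\widetilde K(v)=\min\{1,(1+v)_+/2\}$ and $k_t=(1-|r_t|/h_t)_+/2$, update
$$A_t=A_{t-1}+\frac{a_tk_t}{Bh_t^2}x_tx_t^\top,\qquad c_t=c_{t-1}-\frac{a_t}{h_t}A_t^{-1}x_t\{\widetilde K(-r_t/h_t)-\tau\}. \tag{2.4}$$
This resembles the smoothed recursion of [11], but each observation has its own bandwidth, set by the current uncertainty about $x_t^\top\beta_0$. We use $c_t$ only to guide the sampling.

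*Choosing what to keep.* Let $\mathcal W=\{t:|r_t|\le 2Bh_t\}$ be the observations whose sign is in doubt. They are sampled at a rate proportional to $a_t$. The other hinges vanish near $\beta_0$, but later data may move the pooled estimator to where they matter. We therefore sample them separately for each level $\Delta$ of the loss.

Let $\mathcal D$ be the set of powers of two in $[R^{-3},8R^3]$. For $\Delta\in\mathcal D$, start from $H_0^\Delta=(4R)^{-2}I$ and put $w_t^\Delta=\|x_t\|_{(H_{t-1}^\Delta)^{-1}}$. Update
$$\gamma_t^\Delta=\min\Big(1,\frac{w_t^\Delta}{\Delta}\Big)I\big(t\notin\mathcal W,\ |r_t|\le2w_t^\Delta\big),\qquad H_t^\Delta=H_{t-1}^\Delta+\frac{\gamma_t^\Delta}{(w_t^\Delta)^2}x_tx_t^\top. \tag{2.5}$$
Given a budget $M\ge1$, observation $t$ is kept with probability
$$q_t=\min\Big\{1,\ \frac1N+Ma_tI(t\in\mathcal W)+M\sum_{\Delta\in\mathcal D}\gamma_t^\Delta\Big\}. \tag{2.6}$$

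*The renewable objective.* Let $S_t$ be the set kept up to time $t$, and let $g_t=\sum_{i\le t}x_i\{I(r_i\le0)-\tau\}$. Define
$$\widetilde L_t(\beta)=g_t^\top\beta+\sum_{i\in S_t}\frac{\varphi_i(\beta)}{q_i},\qquad \tilde\beta_t\in\arg\min_{\|\beta\|\le R}\widetilde L_t(\beta). \tag{2.7}$$

### 2.3. Finite and large sample properties

Let $P_t$ and $E_t$ denote conditioning on $x_t$, the earlier observations and the earlier random choices of the algorithm. We use two conditions on the errors.

**C1.** $P_t(e_t<0)=P_t(e_t\le0)=\tau$ for every $t$.

**C2 (no gap).** There are $\kappa,\alpha\ge1$ such that, for all $t$, $v>0$ and $0<\theta\le1$,
$$\min\{P_t(0<e_t\le\theta v),\ P_t(-\theta v\le e_t<0)\}\ge\kappa^{-1}\theta^\alpha P_t(|e_t|\le v).$$

**Remark 2.1.** Condition C1 is the model, with no atom at the quantile. Condition C2 holds with $\alpha=1$ if the conditional densities lie between two positive constants on a fixed neighborhood of zero. It holds with $\alpha=\max(\gamma,1)$ if both one-sided probabilities are uniformly of order $v^\gamma$ near zero. It is unchanged when $e_t$ is multiplied by any positive function of $x_t$ and the past. It excludes discrete errors.

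**Theorem 2.1.** *Assume C1 and C2, and put $\Lambda=\kappa(144\Gamma)^\alpha$. Let $1/R\le\epsilon\le1$ and $M\ge10^4\Lambda\Gamma^2/\epsilon^2$. With probability at least $P(\mathcal R)-1/R$, the objectives (2.7) are $\epsilon$-faithful and*
$$|S_N|\le10^4M\Lambda\Gamma^2 .$$

With the smallest allowed $M$, the number of observations kept is $O\{\kappa^2\epsilon^{-2}(p\log R)^{2\alpha+4}\}$, where the constant depends only on $\alpha$. Without C2 we treat every sign as doubtful.

**Theorem 2.2.** *Assume C1 only, and replace $\mathcal W$ by $\{1,\dots,N\}$. Let $1/R\le\epsilon\le1$ and $M\ge10^5\Gamma^3/\epsilon^2$. With probability at least $P(\mathcal R)-1/R$, the objectives (2.7) are $\epsilon$-faithful and $|S_N|\le2M\sqrt{N\Gamma}$.*

Now let $N\to\infty$ with $p$ fixed. The law of the stream, $\beta_0$ and $R$ may depend on $N$. The next condition describes the usual route to a limit theorem for the pooled estimator. It does not involve our algorithm.

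**C3.** There are nonrandom nonsingular matrices $T_N$ and numbers $m_N>0$ such that:

(i) every subsequence has a further subsequence along which the finite-dimensional distributions of
$$Z_N(v)=\{L_N(\beta_0+T_Nv)-L_N(\beta_0)\}/m_N$$
converge to those of a finite convex process $Z$ with an almost surely unique minimizer;

(ii) $\|T_Nv\|_{V_N}=O_p(m_N)$ for each $v$;

(iii) $P(\mathcal R)\to1$ and $\|\beta_0\|+\|T_N\|=o(R)$.

**Theorem 2.3.** *Assume C3, and the conditions of Theorem 2.1 or Theorem 2.2 with $\epsilon=\epsilon_N\to0$. Then, for any choice of minimizers,*
$$T_N^{-1}(\tilde\beta_N-\hat\beta_N)\to0\quad\text{in probability.}$$
*In particular, any limit law of $T_N^{-1}(\hat\beta_N-\beta_0)$ is also that of $T_N^{-1}(\tilde\beta_N-\beta_0)$.*

The algorithm is not told the rate $T_N$. For regular errors the theorem takes the following form.

**Corollary 2.1.** *Assume C1. Suppose the conditional error densities $f_t$ are equicontinuous at zero and $f_t(0)$ lies in a fixed compact subset of $(0,\infty)$, uniformly in $t$, $N$ and the past. Suppose that, for nonrandom nonsingular $T_N$,*

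- *$\max_t\|T_N^\top x_t\|=o_p(1)$;*
- *$T_N^\top(\sum_tx_tx_t^\top)T_N$ and its inverse are $O_p(1)$;*
- *$\|\beta_0\|$, $\|T_N\|$ and $\|T_N^{-1}\|$ are at most $N^c$ for a constant $c$.*

*Take $R=N^{c+2}$ and $M=\Gamma^4$. Then $T_N^{-1}(\tilde\beta_N-\hat\beta_N)=o_p(1)$, and $|S_N|=O(\log^7N)$ with probability tending to one.*

**Remark 2.2.** The corollary covers fixed designs with vanishing maximal leverage and polynomial range, with $T_N=(\sum_tx_tx_t^\top)^{-1/2}$. This is the design condition of [18] for the pooled estimator. It also covers the unit-root autoregression $x_t=(1,y_{t-1})^\top$ with i.i.d. centered innovations of finite variance. There $T_N=\mathrm{diag}(N^{-1/2},N^{-1})$ and the limit is not normal [14].

Theorem 2.3 further covers the irregular errors of [12], whose one-sided probabilities behave like $c_\pm v^\gamma$ with $c_\pm>0$. There $T_N=N^{-1/(2\gamma)}I$, and the limiting drift is not quadratic when $\gamma\ne1$.

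### 2.4. Algorithm

**Algorithm 1.** Renewable QR for an arbitrary stream.

1. **Input:** $\tau$, $N$, $R$ and $M$.
2. **Initialize:** $V_0$, $A_0$, $H_0^\Delta$, $c_0=g_0=0$ and $S_0=\emptyset$.
3. **For** $t=1,\dots,N$:
   - read $(x_t,y_t)$ and update $V_t$;
   - apply (2.4) and (2.5), and update $g_t$;
   - store $(x_t,y_t,s_t,1/q_t)$ with probability (2.6), and otherwise discard the observation.
4. **Output:** at any time, the minimizer (2.7).

The summary has $O(p^2\log R+p|S_t|)$ numbers. With rank-one updates of the inverses, each observation costs $O(p^2\log R)$ operations.

**Remark 2.3.** Theorems 2.1 and 2.2 remain true, with $2\epsilon$ in (2.3), when each stored number is rounded to $O(\log R)$ bits. This is proved in the Appendix.

**Remark 2.4.** The horizon need not be known. Take $R\ge\max(p,2/\epsilon)$ with $\|\beta_0\|\le R$. Restart the algorithm on consecutive segments of lengths $2^k$, $k\ge1$, with range $R^k$ and accuracy $\epsilon/(2k)$, and add the objectives. On the range events of the segments, the Cauchy–Schwarz inequality gives (2.3) for all $t\ge1$, except with probability $2/R$. Under C2 the storage at time $t$ is polylogarithmic in $t$.

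## 3. Renewable variable selection

### 3.1. Variable selection based on all data

Let $I_0=\{j:\beta_{0j}\ne0\}$ be fixed. The benchmark is the oracle estimator $\hat\beta_N^{\,o}$, which minimizes $L_N$ over vectors supported on $I_0$.

Let $p_\lambda$ be the SCAD penalty [6] with constant $a>2$. It is nondecreasing, equals $\lambda w$ for $0\le w\le\lambda$, and equals $(a+1)\lambda^2/2$ for $w\ge a\lambda$. Coefficients may converge at different rates, so for $T_N=\mathrm{diag}(T_{N1},\dots,T_{Np})$ with positive entries we use
$$\Pi_\lambda(\beta)=m_N\sum_{j=1}^pp_\lambda(|\beta_j|/T_{Nj}).$$
When $m_N=1$ and $T_{Nj}=N^{-1/2}$, this is the usual penalty with tuning parameter $\lambda/\sqrt N$.

### 3.2. Variable selection based on streaming data sets

Let $\tilde\beta_N^\lambda$ be any global minimizer of $\widetilde L_N+\Pi_\lambda$ over $\|\beta\|\le R$. The summary does not depend on the penalty. No correction for earlier tuning parameters is needed, in contrast with [11].

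**Theorem 3.1 (Oracle property).** *Assume the conditions of Theorem 2.3 with diagonal $T_N$. Suppose each limit $Z$ also has an almost surely unique minimizer among vectors supported on $I_0$. Let $\lambda_N$, which may depend on the whole stream, satisfy*
$$\lambda_N\to\infty,\qquad \lambda_N^2\max_{j\in I_0}\frac{T_{Nj}}{|\beta_{0j}|}\to0\qquad\text{in probability.}$$
*Then (i) the support of $\tilde\beta_N^{\lambda_N}$ equals $I_0$ with probability tending to one, and (ii) $T_N^{-1}(\tilde\beta_N^{\lambda_N}-\hat\beta_N^{\,o})=o_p(1)$.*

## 4. A lower bound on storage

A one-pass procedure with $b$ bits keeps a state in $\{0,1\}^b$ between observations. Its updates and output are otherwise unrestricted, and may depend on $t$, $N$ and an independent random seed.

**Theorem 4.1.** *Let $p=2$, $\tau=1/2$ and $N=300k^2$, where $k$ is a sufficiently large integer. There is a finite family of streams, with bounded nonrandom covariates and independent errors satisfying C1, such that:*

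*(i) On every stream in the family, $|x_N^\top(\hat\beta_N-\beta_0)|\le N^{-10}$ with probability at least $0.4$.*

*(ii) For every one-pass procedure with at most $\sqrt N/20000$ bits, there is a stream in the family on which its output $\check\beta_N$ satisfies $|x_N^\top(\check\beta_N-\beta_0)|\ge N^{-3/2}/4$ with probability at least $0.9$.*

*(iii) Every sequence of streams from these families satisfies C3 with $T_N=N^{-3/2}I$, $m_N=1/N$ and $R=N^{10}$.*

Thus no procedure with $o(\sqrt N)$ bits achieves the conclusion of Theorem 2.3 under C1 and C3 alone. By Remark 2.3, Theorem 2.2 is optimal in $N$ up to logarithmic factors. Parts (i) and (ii) also show that the smaller summary loses accuracy that the pooled estimator attains.

## 5. Discussion

Within a polynomial range, the storage needed to match pooled QR under a correct model is governed by the errors near the quantile. If they have no gap, polylogarithmic storage suffices for every covariate process. If gaps are allowed, the worst case is $\sqrt N$ up to logarithms.

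Our constants and powers of $p\log R$ are not optimized, and we report no numerical experiments. For regular i.i.d. data the earlier methods in Table 1 store less. Condition C1 excludes misspecified models, and a polynomial range excludes explosive autoregressions. The best dependence on $p$ remains open.

## Appendix A. Proof of main results

The first lemma is a standard form of Freedman's inequality [8]. A bar denotes conditional expectation given the past of the relevant filtration.

**Lemma 1.** *(i) Let $Y_i$ be martingale differences with $|Y_i|\le1$, and let $0<\vartheta\le1$. With probability at least $1-2e^{-\Gamma}$, for all $t$,*
$$\Big|\sum_{i\le t}Y_i\Big|\le\vartheta\sum_{i\le t}\overline{Y_i^2}+\Gamma/\vartheta .$$
*(ii) Let $X_i,X_i'\in[0,1]$ be adapted, with $\bar X_i\le K\bar X_i'$ for a constant $K\ge1$. With probability at least $1-4e^{-\Gamma}$, for all $t$,*
$$\sum_{i\le t}X_i\le3K\sum_{i\le t}X_i'+8K\Gamma .$$

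**Proof.** Since $e^y\le1+y+y^2$ for $|y|\le1$, the processes $\exp(\pm\vartheta\sum Y_i-\vartheta^2\sum\overline{Y_i^2})$ are supermartingales. The maximal inequality gives (i). With $\vartheta=1/2$, part (i) gives
$$\sum X_i\le\tfrac32\sum\bar X_i+2\Gamma,\qquad \sum\bar X_i'\le2\sum X_i'+4\Gamma, \tag{A.1}$$
and (ii) follows. ∎

We will apply part (i) at most $8R^{18p}$ times, counting part (ii) as two applications. Since $e^{-\Gamma}=R^{-30p}$, all these bounds hold together with probability at least $1-1/R$. **Until the end of the proofs of Theorems 2.1 and 2.2, we work on the intersection of that event with $\mathcal R$.**

We also use a determinant bound. Suppose $G_i=G_{i-1}+b_ix_ix_i^\top/\|x_i\|^2_{G_{i-1}^{-1}}$ with $0\le b_i\le1$. Then $\det G_t/\det G_0=\prod_{i\le t}(1+b_i)$, so
$$G_t\preceq R^{30}G_0\quad\Longrightarrow\quad\sum_{i\le t}b_i\le2\Gamma. \tag{A.2}$$
Similarly, $a_i^2=1-\det V_{i-1}/\det V_i$ and $V_N\preceq R^6V_0$. Hence
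$$a_i\le1,\qquad\sum_{i\le N}a_i^2\le\Gamma,\qquad|x_i^\top u|\le a_i\|u\|_{V_t}\quad(i\le t). \tag{A.3}$$

Let $\mathcal M=\{t:s_t\ne\mathrm{sgn}(e_t)\}$ be the set of wrong guesses.

**Lemma 2.** *Under C1, $\|c_t-\beta_0\|_{A_t}\le B$ for all $t\le N$, and $\sum_{t\in\mathcal M}a_t\le5B^2$. If C2 also holds, then $\sum_ta_tI(|r_t|\le2Bh_t)\le16\Lambda B^2$.*

**Proof.** Put
$$Q_t=\|c_t-\beta_0\|^2_{A_t},\qquad\zeta_t=x_t^\top(c_{t-1}-\beta_0)/h_t,\qquad\chi_t=\widetilde K(-r_t/h_t)-I(e_t\le0).$$
Then $r_t=e_t-h_t\zeta_t$ and $\zeta_t^2\le Q_{t-1}$.

*Step 1: two pointwise inequalities.* We claim that
$$|\chi_t|\ge k_t,\qquad\chi_t\zeta_t\ge|\chi_t\zeta_t|-2k_t. \tag{A.4}$$
The first holds because $k_t$ is the smaller of $\widetilde K(-r_t/h_t)$ and $1-\widetilde K(-r_t/h_t)$.

The second needs proof only when $\chi_t\zeta_t<0$. Suppose $\zeta_t>0>\chi_t$. Then $e_t\le0$, so $-r_t/h_t\ge\zeta_t>0$ and $|\chi_t|=k_t>0$. This forces $\zeta_t\le|r_t|/h_t<1$, and hence $|\chi_t\zeta_t|\le k_t$. The case $\zeta_t<0<\chi_t$ is symmetric.

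*Step 2: the ellipsoid.* We have $Q_0\le1$. Suppose $Q_i\le B^2$ for $i<t$, so that $|\zeta_i|\le B$ for $i\le t$. Expanding (2.4) and then using (A.4) gives
$$\begin{aligned}Q_i&\le Q_{i-1}+a_ik_i\zeta_i^2/B-2a_i(\eta_i+\chi_i)\zeta_i+a_i^2\\&\le Q_{i-1}-a_i|\chi_i\zeta_i|+4a_ik_i-2a_i\eta_i\zeta_i+a_i^2 .\end{aligned}$$

If $k_i>0$, then $1/R\le|e_i|\le(1+B)h_i$, so $\|x_i\|/h_i\le(1+B)R^2$. Therefore $A_t\preceq(1+2NBR^6)A_0\preceq R^{19}A_0$. By (A.2), $\sum_{i\le t}a_ik_i\le2B\Gamma$.

Apply Lemma 1(i) to $a_i\eta_i\zeta_iI(|\zeta_i|\le B)/B$ with $\vartheta=1$. By C1 and (A.3), it gives $|\sum_{i\le t}a_i\eta_i\zeta_i|\le5B\Gamma/4$. Summing over $i$,
$$Q_t+\sum_{i\le t}a_i|\chi_i\zeta_i|\le1+8B\Gamma+\tfrac52B\Gamma+\Gamma\le11B\Gamma<B^2. \tag{A.5}$$
This closes the induction.

*Step 3: wrong guesses.* Let $\mathcal C=\{t:|\chi_t\zeta_t|+k_t\ge1/4\}$. By Step 2,
$$\sum_{t\in\mathcal C}a_t\le4(B^2+2B\Gamma)\le5B^2.$$
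If $t\in\mathcal M$, then $|\chi_t|\ge1/2$ and $|r_t|\le h_t|\zeta_t|$. So $k_t\ge1/4$ when $|\zeta_t|\le1/2$, and $|\chi_t\zeta_t|\ge1/4$ otherwise. Hence $\mathcal M\subset\mathcal C$.

*Step 4: doubtful signs.* The quantities $a_t$, $h_t$ and $\zeta_t$ are known before $e_t$ is drawn. There are three cases.

- If $|\zeta_t|\le1/4$, then $|e_t|\le h_t/4$ implies $k_t\ge1/4$.
- If $\zeta_t>1/4$, then $0<e_t\le h_t/4$ implies $t\in\mathcal M$.
- If $\zeta_t<-1/4$, then $-h_t/4\le e_t<0$ implies $t\in\mathcal M$.

In each case, C2 with $\theta=1/(12B)$ gives $P_t(|e_t|\le3Bh_t)\le\Lambda P_t(t\in\mathcal C)$. By Lemma 1(ii),
$$\sum_ta_tI(|e_t|\le3Bh_t)\le15\Lambda B^2+8\Lambda\Gamma\le16\Lambda B^2 .$$
Finally, $|r_t|\le2Bh_t$ implies $|e_t|\le3Bh_t$. ∎

Lemma 2 gives $|e_t-r_t|\le Bh_t$. Consequently,
$$t\notin\mathcal W\quad\Longrightarrow\quad t\notin\mathcal M\ \text{ and }\ |r_t|/2\le|e_t|\le3|r_t|/2. \tag{A.6}$$
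Define
$$\Psi_t(u)=\sum_{i\le t}\psi_i(u),\qquad\psi_i(u)=|x_i^\top u|\,I(|e_i|\le B|x_i^\top u|).$$

**Lemma 3.** *Assume C1 and let $\Delta\in\mathcal D$. Then $\sum_{i\le N}\gamma_i^\Delta\le2\Gamma$. If $\|u\|\le2R$ and $\Psi_t(u)\le\Delta/2$, then $d_i(u)\le q_i\Delta/M$ for every $i\le t$ with $i\notin\mathcal W$ and $q_i<1$.*

**Proof.** We drop the superscript $\Delta$. If $\gamma_i>0$, then (A.6) gives $1/R\le|e_i|\le3w_i$. Thus $H_N\preceq(1+144NR^6)H_0\preceq R^{15}H_0$, and (A.2) proves the first claim.

We next show by induction that $\|u\|_{H_i}\le1$ for $i\le t$. We have $\|u\|^2_{H_0}\le1/4$ and
$$\|u\|_{H_i}^2=\|u\|^2_{H_0}+\sum_{j\le i}\gamma_j(x_j^\top u/w_j)^2 .$$
The induction hypothesis gives $|x_j^\top u|\le w_j$ for $j\le i$. Terms with $|x_j^\top u|\le3w_j/B$ contribute at most $18\Gamma/B^2\le1/8$ in total. Every other nonzero term has $|e_j|\le3w_j\le B|x_j^\top u|$. Since $\gamma_j\le w_j/\Delta$, such a term is at most $|x_j^\top u|/\Delta=\psi_j(u)/\Delta$. Hence
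$$\|u\|^2_{H_i}\le\tfrac14+\tfrac18+\tfrac12=\tfrac78. \tag{A.7}$$

Now let $i\le t$, $i\notin\mathcal W$ and $d_i(u)>0$. Then $|r_i|\le2|e_i|<2|x_i^\top u|\le2w_i$, so $\gamma_i=\min(1,w_i/\Delta)$. If $q_i<1$, then $M\gamma_i\le q_i$ and $\gamma_i=w_i/\Delta$. Therefore $d_i(u)\le w_i\le q_i\Delta/M$. ∎

**Proof of Theorem 2.1.** Let $\xi_i=I(i\in S_i)$ and $\ell_i(u)=\varphi_i(\beta_0+u)-\varphi_i(\beta_0)$. By (2.1), the difference on the left of (2.3) is
$$\mathcal E_t(u)=\sum_{i\le t}(\xi_i/q_i-1)\,\ell_i(u).$$
We always have $|\ell_i(u)|\le|x_i^\top u|$, and $\ell_i=d_i$ when $i\notin\mathcal M$. By Lemma 2 and (A.3),
$$\sum_{i\le t}|\ell_i(u)|\le D_t(u)+5B^2\|u\|_{V_t}. \tag{A.8}$$
Write $\Phi_t(u)=\|u\|_{V_t}+D_t(u)$.

*Step 1: the random events.* Let $\mathcal N$ be an $R^{-10}$-net of the shell $R^{-2}\le\|u\|\le2R$, contained in the shell, with $|\mathcal N|\le R^{14p}$. For each $u\in\mathcal N$ and $\Delta\in\mathcal D$ we record two bounds.

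First, let $(\mathcal I,\vartheta)$ be either $(\mathcal W,\epsilon/(40B^2))$ or $(\mathcal W^c,\epsilon/8)$. Consider
$$Y_i=\frac M\Delta\Big(\frac{\xi_i}{q_i}-1\Big)\ell_i(u)\,I\big(i\in\mathcal I,\ |\ell_i(u)|\le q_i\Delta/M\big).$$
Given everything that precedes the draw of $\xi_i$, it has mean zero and second moment at most $(M/\Delta)|\ell_i(u)|I(i\in\mathcal I)$. Also $|Y_i|\le1$. Terms with $q_i=1$ contribute nothing to $\mathcal E_t$. So Lemma 1(i) gives
$$\Big|\sum_{i\le t,\,i\in\mathcal I}\Big(\frac{\xi_i}{q_i}-1\Big)\ell_i(u)\Big|\le\vartheta\sum_{i\le t,\,i\in\mathcal I}|\ell_i(u)|+\frac{\Gamma\Delta}{\vartheta M}, \tag{A.9}$$
whenever $|\ell_i(u)|\le q_i\Delta/M$ for all $i\le t$ in $\mathcal I$ with $q_i<1$.

Second, $d_i(u)\ge|x_i^\top u|/2$ if $e_i$ has the sign of $x_i^\top u$ and $|e_i|\le|x_i^\top u|/2$. So C2 gives $E_i\psi_i(u)\le2\Lambda E_id_i(u)$. Multiply both variables by $I(|x_i^\top u|\le\Delta)/\Delta$ and apply Lemma 1(ii). This gives
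$$\Psi_t(u)\le6\Lambda D_t(u)+16\Lambda\Gamma\Delta\qquad\text{whenever }\|u\|_{V_t}\le\Delta. \tag{A.10}$$

These bounds use four applications of Lemma 1(i) for each pair $(u,\Delta)$. Lemma 2 uses three more, and Step 5 uses one. Since $|\mathcal D|\le\min(R^4,\Gamma)$, the total is at most $8R^{18p}$, as announced. All the bounds hold simultaneously, so $\Delta$ may now be chosen to depend on the data.

*Step 2: doubtful observations.* Fix $t$ and $u\in\mathcal N$. Since $R^{-3}\le\|u\|_{V_t}\le2R^3$, there is $\Delta\in\mathcal D$ with $\|u\|_{V_t}\le\Delta\le2\|u\|_{V_t}$. For $i\le t$ in $\mathcal W$ with $q_i<1$,
$$|\ell_i(u)|\le a_i\|u\|_{V_t}\le q_i\Delta/M .$$
By (A.8) and (A.9), the contribution of $\mathcal W$ to $|\mathcal E_t(u)|$ is at most
$$\frac\epsilon8\Phi_t(u)+\frac{80B^2\Gamma}{\epsilon M}\|u\|_{V_t}\le\frac\epsilon4\Phi_t(u).$$
This uses only $M\ge10^5\Gamma^3/\epsilon^2$, which holds because $\Lambda\ge144\Gamma$.

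*Step 3: the other observations.* With the same $\Delta$, (A.10) gives $\Psi_t(u)\le32\Lambda\Gamma\,\Phi_t(u)$. The number $\max\{2\Psi_t(u),\|u\|_{V_t}\}$ lies in $[R^{-3},4R^3]$. Choose $\Delta'\in\mathcal D$ between this number and its double. Then $\Delta'\le128\Lambda\Gamma\,\Phi_t(u)$.

By (A.6), $\ell_i=d_i$ outside $\mathcal W$. By Lemma 3, (A.9) applies with $\Delta'$. So the contribution of $\mathcal W^c$ is at most
$$\frac\epsilon8D_t(u)+\frac{1024\Lambda\Gamma^2}{\epsilon M}\Phi_t(u)\le\frac\epsilon4\Phi_t(u).$$

*Step 4: all $u$.* We have shown that $|\mathcal E_t|\le\epsilon\Phi_t/2$ on $\mathcal N$. Since $q_i\ge1/N$, the function $\mathcal E_t$ is $R^3$-Lipschitz. The function $\Phi_t$ is $2R^2$-Lipschitz. Moving from the net to any point of the shell therefore costs at most $2R^{-7}\le\epsilon\|u\|_{V_t}/2$, which proves (2.3) on the shell.

If $\|u\|\le R^{-2}$, then $|x_i^\top u|\le|e_i|$ for all $i$. On this ball $\mathcal E_t$ is linear and $D_t=0$, so the bound extends from the boundary by homogeneity.

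*Step 5: storage.* By Lemmas 2 and 3,
$$\sum_tq_t\le1+M(16\Lambda B^2+2\Gamma|\mathcal D|).$$
By (A.1), $|S_N|\le\frac32\sum_tq_t+2\Gamma\le10^4M\Lambda\Gamma^2$. ∎

**Proof of Theorem 2.2.** The bounds (A.8) and (A.9) use only C1. Step 2 above now covers every observation, so (A.10) and Step 3 are not needed. Step 4 is unchanged. By (A.3), $\sum_tq_t\le1+M\sqrt{N\Gamma}$, and (A.1) gives the bound on $|S_N|$. ∎

**Proof of Remark 2.3.** Let $\varrho=R^{-C}$ for a large absolute constant $C$. Before storing $y_t$, clip it to $[-2R^2,2R^2]$. On $\|\beta\|\le R$ this changes $\varphi_t$ only by a constant. After each step, round all stored numbers to multiples of $\varrho$, and add $p\varrho I$ to each matrix. The net change in each matrix is then positive semidefinite, with norm at most $2p\varrho$. It can only increase determinants, so the arguments for (A.2) and (A.3) still apply.

In the inductions of Lemmas 2 and 3, all stored numbers and all matrix inverses are bounded by a fixed power of $R$. For large $C$, the accumulated rounding therefore adds at most $1$ to (A.5) and at most $1/8$ to (A.7). Both inequalities have this much slack. The matrix $V_t$ is replaced by one between $V_t$ and $2V_t$, which multiplies $\epsilon$ by at most $\sqrt2$.

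Finally, rounding $g_t$ and the kept observations changes $\mathcal E_t(u)$ by at most $R^{-5}\|u\|\le\epsilon\|u\|_{V_t}/8$. For $\|u\|\le R^{-2}/2$ this holds because no kink is reached and only slopes change. For larger $u$ it holds because the absolute change is at most $R^{-7}/2$. ∎

**Proof of Theorem 2.3.** We use two standard facts; see [5, 18].

(a) Finite convex processes on $\mathbb R^p$ whose finite-dimensional distributions converge to those of a finite process also converge in law under locally uniform convergence.

(b) If convex functions converge locally uniformly to a function with a unique minimizer, then their sets of minimizers are eventually nonempty and shrink to that point.

Define $\widetilde Z_N$ from $\widetilde L_N$ as $Z_N$ is defined from $L_N$. It suffices to argue along a subsequence as in C3(i). By (2.2),
$$D_N(T_Nv)/m_N\le Z_N(v)+Z_N(-v).$$
For fixed $r$ and large $N$, the points $\beta_0+T_Nv$ with $\|v\|\le r$ satisfy the constraint in (2.7). So, with probability tending to one,
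$$\sup_{\|v\|\le r}|\widetilde Z_N(v)-Z_N(v)|\le\epsilon_N\sup_{\|v\|\le r}\Big\{\frac{\|T_Nv\|_{V_N}}{m_N}+Z_N(v)+Z_N(-v)\Big\}.$$
The right side is $o_p(1)$ by C3(ii) and (a). Hence $(Z_N,\widetilde Z_N)$ converges in law to $(Z,Z)$.

By the Skorokhod representation we may take this convergence to be almost sure. By (b), both sets of minimizers shrink to the same point. They are bounded, so the constraint in (2.7) is eventually inactive. ∎

**Proof of Corollary 2.1.** Condition C2 holds with $\alpha=1$ by Remark 2.1. Thus $M=\Gamma^4$ permits $\epsilon_N^2=O(1/\Gamma)$ and gives $|S_N|=O(\Gamma^7)$. We have $\max_t\|x_t\|=o_p(N^c)$ and $P(\min_t|e_t|<1/R)=O(N/R)$, so C3(iii) holds. Condition C3(ii) holds with $m_N=1$.

Fix $v$ and put $b_t=x_t^\top T_Nv$. Then $\max_t|b_t|=o_p(1)$ and $\sum_tb_t^2=O_p(1)$. Uniformly in $t$,
$$E_td_t(T_Nv)=\tfrac12f_t(0)b_t^2\{1+o_p(1)\},\qquad E_td_t(T_Nv)^2\le|b_t|\,E_td_t(T_Nv).$$
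By Lenglart's inequality, a martingale is $O_p(1)$ or $o_p(1)$ whenever its predictable variation is. Therefore
$$Z_N(v)=W_N^\top v+\tfrac12v^\top\Omega_Nv+o_p(1),$$
where $W_N=T_N^\top U_N$ and $\Omega_N=\sum_tf_t(0)T_N^\top x_tx_t^\top T_N$. The sequences $W_N$, $\Omega_N$ and $\Omega_N^{-1}$ are tight. This proves C3(i), and Theorem 2.3 applies. ∎

**Proof of Theorem 3.1.** Use the almost sure representation in the proof of Theorem 2.3, jointly with $\lambda_N$. The limit $Z$ is convex with a unique minimizer, so it is coercive. Since $\widetilde Z_N(0)=0$, there is $r<\infty$ such that, for large $N$,
$$\widetilde Z_N(v)\ge\|v\|/r\qquad\text{for }\|v\|\ge r. \tag{A.11}$$

Put $\pi_N(v)=\Pi_{\lambda_N}(\beta_0+T_Nv)/m_N$ and $v_N=T_N^{-1}(\tilde\beta_N^{\lambda_N}-\beta_0)$. Then
$$\widetilde Z_N(v_N)+\pi_N(v_N)\le\pi_N(0)=O(\lambda_N^2),$$
so $\|v_N\|=O(\lambda_N^2)$. By the condition on $\lambda_N$, every coordinate in $I_0$ remains in the flat part of the penalty, and in particular is nonzero. Hence $\pi_N(v_N)\ge\pi_N(0)$ and $\widetilde Z_N(v_N)\le0$. By (A.11), $\|v_N\|<r$.

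On $\|v\|\le r$, the functions $\widetilde Z_N$ have bounded Lipschitz constants, while for large $N$
$$\pi_N(v)=\pi_N(0)+\lambda_N\sum_{j\notin I_0}|v_j|.$$
Since $\lambda_N\to\infty$, the coordinates of $v_N$ outside $I_0$ vanish. This proves (i). It follows that $v_N$ minimizes $\widetilde Z_N$ among vectors supported on $I_0$. Fact (b), applied on that subspace, proves (ii). ∎

**Proof of Theorem 4.1.** We place independent information on the sides of a convex polygon and let the later data select one side. Indexing arguments of this kind are familiar in streaming lower bounds; see, for example, [1].

*Construction.* Put
$$n=100k^2,\quad\sigma=k^{-2},\quad\nu=\sigma/\sqrt n,\quad\delta=N^{-10},\quad z_j=j/k,\quad x(z)=(1,z)^\top.$$
A stream is indexed by $J\in\{1,\dots,k\}$ and $\omega_1,\dots,\omega_k\in\{10^{-3}\nu\,l:l=0,\dots,19\}$. Its parameter is $\beta_0=(\omega_J-\delta-z_J^2,\ 2z_J)^\top$, so that
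$$x(z)^\top\beta_0=z^2-(z-z_J)^2+\omega_J-\delta .$$
The $N=3n$ observations are independent and come in three blocks.

- In the first block, each $x(z_j)$ occurs $100k$ times. The response is $z_j^2+\omega_j$ or $-3$, with probability $1/2$ each.
- In the second block, $x(z_J+1)$ occurs $n$ times, with normal errors of mean zero and variance $\sigma^2$.
- In the third block, $x(z_J)$ occurs $n$ times, with the same error law.

In the first block, the lower response has error at most $-1$. The upper response has error $\delta$ if $j=J$, and error at least $\sigma/2$ otherwise. So C1 holds, and $P(\mathcal R)\to1$ for $R=N^{10}$. The law of the first block does not depend on $J$.

*(i)* Put $\theta_1=x(z_J)^\top u$ and $\theta_2=x(z_J+1)^\top u$. For observation $i\le n$ with covariate $x(z_j)$, let $b_i=z_j-z_J$. Then $x_i^\top u=(1-b_i)\theta_1+b_i\theta_2$.

On the square $|\theta_1|,|\theta_2|\le\sigma/10$, we have $|x_i^\top u|<\sigma/2$. The only hinges of the first block that can be active there are those with error $\delta$. Their number $n_J$ is binomial with parameters $100k$ and $1/2$. By (2.2), on the square the loss equals $F_1(\theta_1)+F_2(\theta_2)$ up to a constant, where
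$$F_1(\theta)=\theta\sum_{i\le n}(1-b_i)\eta_i+n_J(\theta-\delta)_++\sum_{i>2n}\rho_{1/2}(e_i-\theta),$$
$$F_2(\theta)=\theta\sum_{i\le n}b_i\eta_i+\sum_{n<i\le2n}\rho_{1/2}(e_i-\theta).$$

The derivatives $F_2'(\pm\sigma/10)$ have means of order $\pm n$ and variances $O(n)$. So, with probability tending to one, all minimizers of $F_2$ lie in $(-\sigma/10,\sigma/10)$.

The left derivative of $F_1$ at $\delta$ is
$$G=\sum_{i\le n}(1-b_i)\eta_i+\sum_{i>2n}\{I(e_i<\delta)-1/2\},$$
and almost surely the right derivative is $G+n_J$. The summands of $G$ are independent and bounded. Its mean is $o(1)$, and its variance lies in $[n/5,5n/4]$. The Berry–Esseen theorem and Chebyshev's inequality give, uniformly over the family,
$$P(G<0)\to\tfrac12,\qquad P(G\le-40k)\le\tfrac{125}{1600}+o(1),\qquad P(n_J<40k)\to0.$$

Thus, with probability at least $0.42-o(1)$, we have $G<0<G+n_J$ and all minimizers of $F_2$ are interior. On this event every minimizer over the square is interior and has $\theta_1=\delta$. By convexity these are all the global minimizers. Since $x_N=x(z_J)$, this proves (i).

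*(ii)* Draw $J,\omega_1,\dots,\omega_k$ independently and uniformly. Fix the seed, and let $W$ be the state after the first block. Then $J$ is independent of $(W,\omega_1,\dots,\omega_k)$. By independence of the $\omega_j$, the mutual informations satisfy
$$\sum_j\mathrm I(\omega_j;W)\le b\log2 .$$
We make two changes to the joint law.

First, make $W$ independent of $(J,\omega_J)$. Since $b\le k/1000$, Pinsker's inequality bounds the change in total variation by $\{b\log2/(2k)\}^{1/2}<0.02$.

Second, generate the last two blocks as if $\omega_J=0$. The Kullback–Leibler divergence is $n\omega_J^2/\sigma^2\le0.0004$, so the change in total variation is less than $0.02$.

After both changes, the output is independent of $\omega_J$ given $J$. The twenty possible values of $x_N^\top\beta_0$ are spaced $10^{-3}\nu>N^{-3/2}/2$ apart. So the event $|x_N^\top(\check\beta_N-\beta_0)|<N^{-3/2}/4$ has probability at most $1/20$ under the changed law, and at most $0.09$ under the original law. Averaging over the seed and then choosing the worst stream proves (ii).

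*(iii)* Up to constant factors, $T_N=\nu I$ and $m_N=\sigma$. We have $\|\nu v\|_{V_N}=O(\nu\sqrt n)=O(\sigma)$, which is C3(ii). Condition C3(iii) follows from the construction.

Put $\theta_1=x(z_J)^\top v$ and $\theta_2=x(z_J+1)^\top v$. We have $n_J/\sqrt n\to5$ in probability and $\delta/\nu\to0$. After division by $\sigma$, the drifts of the two normal blocks have means $\theta_l^2/(2\sqrt{2\pi})+o(1)$, $l=1,2$, and variances $O(n^{-1/2})$. Hence
$$Z_N(v)=n^{-1/2}U_N^\top v+5(\theta_1)_++\frac{\theta_1^2+\theta_2^2}{2\sqrt{2\pi}}+o_p(1).$$
The pair $(z_J,n^{-1/2}U_N)$ is tight, and every subsequential limit of $Z_N$ is strongly convex. This is C3(i). ∎
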